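\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{A near-optimal lower bound on the error of conservative Count-Min\\ on hypergraph cores under uniform input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min sketch with conservative updates estimates the multiplicities of keys in a stream by means of shared counters, $k$ per key. Fusy and Kucherov showed that on uniform input the relative error vanishes when the hash hypergraph is peelable. They also exhibited non-peelable hypergraphs, the duals of complete graphs, on which it tends to $1/k$. We show that this example is optimal up to a polylogarithmic factor. On a long uniform stream, every edge in the $2$-core of any $k$-uniform hypergraph has relative error at least $1/(k\,\mathrm{polylog}\,k)$ with high probability. More generally, for all $k,r\ge 2$, the least asymptotic error of a $k$-uniform hypergraph of minimum degree at least $r$ is $(r-1)k^{-1/(r-1)}$, up to a factor $O(\log^{28}k)$. The lower bound needs no randomness of the hash functions and no upper bound on the degrees.
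\end{abstract}

\section{Introduction}

\emph{Count-Min sketch} \cite{CM} counts the occurrences of keys in a stream without storing the keys. Each key is hashed to $k$ counters, each occurrence increments these counters, and a query returns the smallest of them. Under \emph{conservative update} \cite{EV}, also known as \emph{minimal increase} \cite{CoM}, an occurrence increments only those of the $k$ counters that are currently smallest. Estimates remain upper bounds on the true counts and can only become more accurate. On the other hand, the counters now interact, which makes the error hard to analyse.

Early studies used a fluid approximation \cite{BDLS} or a representation by a stack of Bloom filters \cite{EF}. Ben Mazziane, Alouf and Neglia \cite{BAN} obtained upper bounds on the error in terms of key probabilities. Ben Mazziane and Marfoq \cite{BM} gave computable upper and lower bounds for streams of distinct keys with fully random hashing.

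Our starting point is the work of Fusy and Kucherov \cite{FK}, continued experimentally in \cite{FK2}. They consider equally frequent keys, and view counters as vertices and keys as edges of a \emph{hash hypergraph}. They prove that an edge removed by the peeling process has vanishing relative error as the stream grows. The remaining edges form the \emph{$2$-core}. For these, the general lower bound of \cite{FK} comes from counting increments and requires more edges than vertices. It says nothing, for instance, about a hypergraph whose degrees are all smaller than $k$.

Fusy and Kucherov also solve one sparse family exactly \cite[Section~6]{FK}. On the dual of the complete graph $K_{k+1}$, where all degrees are $2$, the relative error tends to $1/k$, while that of regular Count-Min tends to $1$. On duals of complete $r$-uniform hypergraphs, where all degrees are $r$, the limit is of order $k^{-1/(r-1)}$ for fixed $r$. Thus conservative update can be accurate even when no vertex can be peeled. One may then ask how accurate it can be. These examples are small and highly symmetric, and a large, carefully designed hypergraph might do much better.

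In this paper we show that the possible improvement is at most polylogarithmic in $k$. On long uniform streams, every edge in the $r$-core of every $k$-uniform hypergraph has, with high probability, relative error at least $(r-1)k^{-1/(r-1)}/O(\log^{28}k)$. In particular, the examples of \cite{FK} have the optimal exponent of $k$ for every fixed $r$.

The proof explores the stream backwards and counts the possible records of the exploration, in the spirit of witness-tree arguments \cite{V,MT}. It uses a local version of an identity found in \cite{FK} for the dual of a complete graph, and a quantity borrowed from Loynes' formula for the workload of a queue \cite{L}. The main difficulty is that, on an arbitrary hypergraph, the exploration may return to the same edges many times.

Section~\ref{sec:def} introduces the model and Section~\ref{sec:main} states the results. The lower bound is proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} treats the examples that nearly match it.

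\section{Hash hypergraphs, cores and the CU-process}\label{sec:def}

We follow the notation of \cite{FK}. Let $H=(V,E)$ be a finite $k$-uniform hypergraph with $m\geq 1$ edges, where $k\ge2$. Each vertex $v$ holds a counter $c_v$, initially $0$, and the counter of an edge $e$ is $c_e=\min_{v\in e}c_v$. A step of the \emph{CU-process} draws an edge $e$ and performs, simultaneously for all $v\in e$,
\begin{equation}\label{eq:update}
c_v\leftarrow\max(c_v,\;c_e+1).
\end{equation}
This map is monotone and never decreases a counter. Hence deleting draws from the input cannot increase any final counter.

There are two models of uniform input, both of length $Nm$. In the \emph{$N$-uniform model}, the draws are independent and uniform in $E$. In the \emph{$N$-balanced model}, every edge is drawn exactly $N$ times, in a uniformly random order. We write $c_e^{(N)}$ for the final counter of $e$ and $o_e^{(N)}$ for its number of draws. The \emph{relative error} of $e$ is $R_e^{(N)}=c_e^{(N)}/o_e^{(N)}-1$, and $\mathrm{err}_N(H)$ is its average over the edges.

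For $r\ge2$, the \emph{$r$-core} of $H$ is the largest set of edges such that every vertex lies in either none or at least $r$ of them. The hypergraph is \emph{peelable} when its $2$-core is empty.

\section{Main results}\label{sec:main}

\begin{theorem}[lower bound]\label{thm:lower}
There is an absolute constant $a>0$ with the following property. For $k,r\ge2$, put
\[
\eps=\frac{a\,(r-1)\,k^{-1/(r-1)}}{(\ln k)^{28}} .
\]
There exist $\gamma>0$ and $N_0$, depending only on $k$ and $r$, such that for every $k$-uniform hypergraph $H$ with $m$ edges, every edge $e$ of its $r$-core, and every $N\ge N_0$,
\[
\PP\Big(c_e^{(N)}\le(1+\eps)\,o_e^{(N)}\Big)\le
\begin{cases}
\ee^{-\gamma N}&\text{in the $N$-uniform model,}\\
m\,\ee^{-\gamma N}&\text{in the $N$-balanced model.}
\end{cases}
\]
\end{theorem}

In the $N$-uniform model, neither the error bound nor the required value of $N$ depends on the size of $H$. The theorem therefore also applies when the sketch grows and $N$ stays fixed.

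The next statement is essentially the example of \cite[Section~6]{FK}, adjusted to cover all pairs $(k,r)$.

\begin{theorem}[upper bound, after \cite{FK}]\label{thm:upper}
For all $k,r\ge2$, there is a $k$-uniform hypergraph $H$ of minimum degree at least $r$ such that, in the $N$-balanced model, $\mathrm{err}_N(H)\le 6(r-1)k^{-1/(r-1)}$ for every $N\geq 1$ and every order of the input.
\end{theorem}

Let $\rho(k,r)$ be the infimum of $\liminf_{N\to\infty}\EE\,\mathrm{err}_N(H)$, in the $N$-balanced model, over all $k$-uniform hypergraphs $H$ of minimum degree at least $r$. Since errors are nonnegative, the two theorems give the following.

\begin{corollary}\label{cor}
For all $k,r\ge2$,
\[
\frac{a}{(\ln k)^{28}}\ \le\ \frac{\rho(k,r)}{(r-1)\,k^{-1/(r-1)}}\ \le\ 6 .
\]
In particular, $\rho(k,r)=k^{-1/(r-1)+o(1)}$ as $k\to\infty$ with $r$ fixed.
\end{corollary}

\section{Proof of the lower bound}\label{sec:proofs}

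We work in continuous time. Each edge is drawn at the points of its own Poisson process of rate $1$, and these processes are independent. Let $o_f(x,y]$ be the number of draws of $f$ in the interval $(x,y]$, and let $c_f(t)$ be the counter of $f$ at time $t$. Theorem~\ref{thm:lower} will follow from the next statement.

\begin{proposition}\label{prop}
If the absolute constant $a$ is small enough, there are $\delta\ge2\eps$ and $C,\gamma'>0$, depending only on $k$ and $r$, such that for every edge $e$ of the $r$-core of a $k$-uniform hypergraph and every integer $T\geq 0$,
\[
\PP\big(c_e(T)\le(1+\delta)T\big)\le C\ee^{-\gamma' T}.
\]
\end{proposition}

\subsection{Three properties of edge counters}

Until Section~\ref{sec:depoisson}, ``edge'' means an edge of the $r$-core, although the process runs on all of $H$. For each vertex, partition the edges containing it into \emph{groups} of size between $r$ and $2r-1$. Each edge lies in at most $k$ groups. Two distinct edges are \emph{neighbours} if they share a group. Let $\Gamma(e,h)$ be the ball of radius $h$ around $e$ for this relation, and put $D=2rk$. Then $|\Gamma(e,h)|\le D^h$, and a group meets at most $D$ groups.

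For a set $B$ of at least two edges, let
\[
S_B(t)=\sum_{f\in B}c_f(t)-\min_{f\in B}c_f(t).
\]
We say that a set of edges is \emph{tied} if the minimum of its counters is attained at least twice.

\begin{lemma}\label{lem:basic}
The following properties hold at all times.
\begin{enumerate}
\item[(i)] Edge counters never decrease, and a draw of $f$ increases $c_f$ by $1$.
\item[(ii)] Every edge $e$ lies in a group $G$ such that $c_f\le c_e$ for all $f\in G$.
\item[(iii)] $S_B$ never decreases. A draw of $f\in B$ increases it by at least $1$, unless $f$ is the unique edge of $B$ with minimum counter just before the draw.
\end{enumerate}
\end{lemma}
\begin{proof}
Property (i) follows from \eqref{eq:update}. For (ii), take the group of $e$ at a vertex $v\in e$ with $c_v=c_e$. For (iii), note that $S_B=\max_{g\in B}\sum_{f'\in B\setminus\{g\}}c_{f'}$. If some minimizer $g$ differs from $f$, then the sum omitting $g$ equals $S_B$ before the draw and grows by at least $1$.
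\end{proof}

Property (iii) is the local version of the identity used in \cite[Theorem~4]{FK}.

\subsection{Proof of Proposition~\ref{prop} for large $r$}

Assume $r\ge8\ln(2k)$ and set $1+\delta=r/(4\ln(2k))$. Then $\delta\ge r/(8\ln(2k))\ge2\eps$ for small $a$.

Suppose that $c_e(T)\le h$, where $h=\lfloor(1+\delta)T\rfloor$. Choose a group containing $e$ whose counters are at most $h$, and go back to the last draw of an edge $f$ of this group. Just before that draw, $c_f\le h-1$. Choose a group containing $f$ whose counters are then at most $h-1$, and continue. After at most $h+1$ choices, we reach a group with no earlier draw.

The choices are encoded by a word in $\{1,\dots,k\}^{h+1}$, padded if necessary. Extend the Poisson processes to negative times. For a fixed word, each backward step has, given the preceding steps, an exponential duration of rate at least $r$. The total duration $Z$ thus satisfies $\EE\,\ee^{rZ/2}\le2^{h+1}$. Since $Z\geq T$ for some word,
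\[
\PP(c_e(T)\le h)\le(2k)^{h+1}\ee^{-rT/2}\le2k\,\ee^{-rT/4}.
\]

\subsection{Parameters and outline for small $r$}

From now on $r<8\ln(2k)$. Let $p=k^{-1/(r-1)}$ and $\ell=\lceil A\ln k\rceil$, where $A$ is a large absolute constant. Let $W$ be the power of two in $[\ell^3/p,\,2\ell^3/p)$, and put
\[
J=\ell^{8},\qquad M=\ell^{24},\qquad L=\ell^{26},\qquad \sigma=\ell^{43},\qquad
\tau=(MW)^2,\qquad \delta=\frac1{4MW}.
\]
Since $D\tau$ is bounded by a fixed polynomial in $k$ and $\ell$, we can choose $A$ so that, for all $k\geq 2$,
\begin{equation}\label{eq:large}
r\le\ell/10^4,\qquad 1+\log_2W\le\ln(2D\tau)\le\ell/1000 .
\end{equation}
We have $\delta\ge p/(8\ell^{27})$ and $r\le16\ln k$, so $\delta\ge2\eps$ for small $a$. Define the \emph{height} of an edge by
\[
z_f(t)=c_f(t)-(1+\delta)t .
\]

We need to show that $z_e(T)>0$ with high probability. To do so, we move backwards in time from $(e,T)$, changing edges on the way, and try to reach smaller and smaller heights. Heights are bounded below near time $0$, so a long descent implies that the starting height was positive.

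Most edges allow a descent through their own recent draws. The others will be called \emph{low}, and an edge is low with probability much smaller than $p$. By Lemma~\ref{lem:basic}(ii), a low edge can pass the task to $r-1$ other edges, in one of $k$ possible groups. Since $kp^{r-1}=1$, large trees of low edges are unlikely. This explains the exponent in Theorem~\ref{thm:lower}.

Two obstacles remain. The exploration may be trapped in a small set of low edges. That set is then tied, and Lemma~\ref{lem:basic}(iii) provides the descent. The exploration may also meet the same low edges repeatedly, which destroys independence. We limit this effect by pausing between attempts according to a fixed schedule, and we show that a pause of length $s$ costs only about $\sqrt s$ in height, up to logarithmic factors.

\subsection{Low edges}

An edge $f$ is \emph{low at time $u\ge\tau$} if
\begin{equation}\label{eq:low}
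o_f(u-x,u]-(1+\delta)x\le3L
\end{equation}
for all $x\in[0,\tau]$. This event depends only on the draws of $f$ in $(u-\tau,u]$.

\begin{lemma}\label{lem:low}
For $0<s\le\tau$, the probability that \eqref{eq:low} holds for all $x\in[0,s]$ is at most $16L/\sqrt s$. In particular, $f$ is low at a given time with probability at most $16\ell^2/W$.
\end{lemma}
\begin{proof}
Let $\alpha=\sqrt s$. We may assume $\alpha>16L$. Consider
\[
y(x)=3L+1+(1+\delta)x-o_f(u-x,u],
\]
stopped as soon as $y<1$, $y=\alpha$ or $x=s$. It stays in $[0,\alpha]$. For $\varphi(y)=y(2\alpha-y)$, the drift of $\varphi(y(x))$ before stopping is
\[
(1+\delta)\varphi'(y)+\varphi(y-1)-\varphi(y)=\delta\varphi'(y)-1\le2\alpha\delta-1\le-\tfrac12 .
\]
So the stopped process $\varphi(y(x))+x/2$ is a nonnegative supermartingale, with initial value at most $8L\alpha$. On the event considered, it stops with $y=\alpha$ or $x=s$, hence with value at least $s/2$. Markov's inequality gives the result.
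\end{proof}

The next lemma shows that an edge is rarely low at many well-separated times.

\begin{lemma}\label{lem:sparse}
Let $u_1>\dots>u_q\ge\tau$ be fixed, with $q\le W$ and $u_i-u_j\ge(M(j-i)/2)^2$ for $i<j$. Let $X$ be the number of these times at which a given edge is low. Then $\EE\exp(4X/\ell^3)\le2$.
\end{lemma}
\begin{proof}
Fix $i_1<\dots<i_h$ with $h\geq 1$. Apply Lemma~\ref{lem:low} at $u_{i_j}$ with $s=(M(i_{j+1}-i_j)/2)^2$ for $j<h$, and at $u_{i_h}$ with $s=\tau$. The intervals involved are disjoint. So the edge is low at all $h$ times with probability at most
\[
\frac{16\ell^2}{W}\prod_{j<h}\frac{32\ell^2}{i_{j+1}-i_j}.
\]
Summing over the indices and using \eqref{eq:large}, we get
\[
\EE\binom Xh\le16\ell^2\big(32\ell^2(1+\ln W)\big)^{h-1}\le(\ell^3/30)^h .
\]
Hence $\EE\exp(4X/\ell^3)\le\EE(1+8/\ell^3)^X\le\sum_{h\ge0}(8/30)^h\le2$.
\end{proof}

\subsection{Two ways of going back in time}

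For $t\ge\sigma$, call $(e,t)$ \emph{regular} if $|o_f(t-\sigma,t-\sigma+x]-x|\le L/8$ for all $f\in\Gamma(e,J)$ and all $x\in[0,\sigma]$. By the Chernoff bound combined with Doob's maximal inequality, and by \eqref{eq:large},
\begin{equation}\label{eq:irregular}
\PP\big((e,t)\text{ is not regular}\big)\le2D^J\exp\Big(-\frac{L^2}{256\,\sigma}\Big)
\le2\exp\Big(\frac{\ell^9}{1000}-\frac{\ell^9}{256}\Big)\le\ee^{-\ell^3}.
\end{equation}
From a regular pair we find either a descent or many edges that are not much higher.

\begin{lemma}\label{lem:probe}
Let $(e,t)$ be regular and let $G_0=\{e\}$. There are groups $G_1,\dots,G_j$, with $1\le j\le J$, such that the sets $B_i=G_0\cup\dots\cup G_i$ satisfy:
\begin{enumerate}
\item[(a)] $|G_i\cap B_{i-1}|=1$ for $1\le i\le j$;
\item[(b)] $z_f(t-\sigma)\le z_e(t)+L$ for all $f\in B_j$;
\item[(c)] if $j<J$, then $z_f(t-\sigma)\le z_e(t)-L$ for some $f\in B_j$.
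\end{enumerate}
\end{lemma}
\begin{proof}
We have $\delta\sigma\le L/4$. So for $f\in\Gamma(e,J)$ and $t-\sigma\le x\le y\le t$, regularity gives
\begin{equation}\label{eq:reg}
o_f(x,y]\ge(1+\delta)(y-x)-L/2,\qquad\text{and hence}\qquad z_f(x)\le z_f(y)+L/2 .
\end{equation}

Divide $[t-\sigma,t]$ into $J$ closed slots of length $\sigma/J$, numbered from the latest to the earliest. Process them for $i=1,\dots,J$. If $B_{i-1}$ is tied throughout slot $i$, stop with $j=i-1$. This cannot happen for $i=1$. Otherwise, pick a time $x_i$ in the slot at which $B_{i-1}$ has a unique minimizer $g$. Let $G_i$ be the group given by Lemma~\ref{lem:basic}(ii) for $g$ at time $x_i$. Then $G_i\cap B_{i-1}=\{g\}$, which is (a). If we never stop, put $j=J$.

All these edges lie in $\Gamma(e,J)$, and every $f\in G_i$ has $c_f(x_i)\le c_e(x_i)$. Applying \eqref{eq:reg} to $f$ and to $e$, we obtain
\begin{equation}\label{eq:nothigh}
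z_f(x)\le z_e(t)+L\qquad\text{for all }f\in B_j\text{ and }x\in[t-\sigma,x_j].
\end{equation}
This proves (b).

Suppose that $j<J$, and let $[x,y]$ be slot $j+1$. Put $b=|B_j|-1$, so that $1\le b\le2rJ$. Let $U(s)=S_{B_j}(s)/b-(1+\delta)s$, the mean of the $b$ largest heights in $B_j$. Since $B_j$ is tied throughout $[x,y]$, Lemma~\ref{lem:basic}(iii) and \eqref{eq:reg} give
\[
U(y)-U(x)\ge\frac{b+1}{b}\Big(\frac{(1+\delta)\sigma}{J}-\frac L2\Big)-\frac{(1+\delta)\sigma}{J}
\ge\frac{\sigma}{2rJ^2}-L=\frac{\ell L}{2r}-L\ge3L .
\]
By \eqref{eq:nothigh}, $U(y)\le z_e(t)+L$. So some $f\in B_j$ has $z_f(x)\le z_e(t)-2L$, and (c) follows from \eqref{eq:reg}.
\end{proof}

The second lemma bounds the cost of a pause. For an integer $h\ge1$ and $1\le s\le t$, put
\[
Y(e,t,s,h)=\min_{f\in\Gamma(e,h)}c_f(t-s)+s-c_e(t).
\]
Staying on one edge would give fluctuations of variance $s$. Allowing a move within distance $h$ divides this variance by $h$.

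\begin{lemma}\label{lem:pause}
Let $0<\beta\le1$. Conditionally on any history up to time $t-s$,
\[
\EE\exp\big(\beta\,Y(e,t,s,h)\big)\le(2Ds)^h\exp\Big(\frac{\beta^2s}{2h}\Big).
\]
\end{lemma}
\begin{proof}
Let $\mu=\min_{f\in\Gamma(e,h)}c_f(t-s)$. For $1\le b\le h$, let $\mathcal C_b$ be the family of sets of $b+1$ edges that contain $e$ and are connected for the neighbour relation. For $B\in\mathcal C_b$ and $x\in[0,s]$, define
\[
\Phi_B(x)=\exp\Big(\beta\big(\mu+x-S_B(t-s+x)/b\big)\Big).
\]
Since $B\subseteq\Gamma(e,h)$, we have $\Phi_B(0)\le1$.

By Lemma~\ref{lem:basic}(iii), the drift of $\Phi_B$ is at most $\big(\beta-b'(1-\ee^{-\beta/b})\big)\Phi_B$, where $b'=b+1$ if $B$ is tied and $b'=b$ otherwise. Moreover,
\[
\beta-b(1-\ee^{-\beta/b})\le\frac{\beta^2}{2b}\le1-\ee^{-\beta/b}.
\]
So the drift is nonpositive when $B$ is tied, and is at most $\frac{\beta^2}{2b}\Phi_B$ otherwise.

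Let $\psi_b$ be the supremum of $1$ and of all the conditional expectations $\EE\,\Phi_B(x)$, for $B\in\mathcal C_b$ and $x\le s$. Gr\"onwall's inequality gives $\psi_h\le\exp(\beta^2s/(2h))$.

Now let $b<h$, and suppose that $B\in\mathcal C_b$ is not tied. By Lemma~\ref{lem:basic}(ii), its minimizer has a neighbour $f\notin B$ with $c_f\le\min_{g\in B}c_g$. For $B'=B\cup\{f\}$, the ratio $S_{B'}/(b+1)$ is the mean counter of $B$, which is at most $S_B/b$. Hence $\Phi_B\le\Phi_{B'}$. There are at most $(b+1)D$ candidates for $f$, and we bound $\Phi_B$ by the sum of $\Phi_{B'}$ over all of them. Integrating the drift gives
\[
\psi_b\le1+s\cdot\frac{\beta^2}{2b}\cdot(b+1)D\,\psi_{b+1}\le2Ds\,\psi_{b+1}.
\]

Finally, some neighbour $f$ of $e$ has $c_f(t)\le c_e(t)$, and then $\ee^{\beta Y}=\Phi_{\{e,f\}}(s)$. Therefore $\EE\,\ee^{\beta Y}\le D\psi_1\le D(2Ds)^{h-1}\psi_h$.
\end{proof}

\subsection{The backward exploration}

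Let $T\ge3\tau$ be an integer. The exploration proceeds in rounds. Round $i$ starts from an edge $e_i$ and an integer time $t_i\geq 3\tau$, with $(e_1,t_1)=(e,T)$. Put $u_i=t_i-\sigma$. A round may \emph{declare} some edges, which are then low at $u_i$. An edge is \emph{recent} in round $i$ if it was declared in one of the preceding $W-1$ rounds. All arbitrary choices below are made by a fixed rule.

\paragraph{Branches.}
Consider sets $G_0,\dots,G_j$ as in Lemma~\ref{lem:probe}, or an initial segment of them. The \emph{new part} of $G_q$ is $G_q\setminus B_{q-1}$ for $q\ge 1$, and the new part of $G_0$ is $G_0$. The new parts are disjoint, and each has at least $r-1$ edges, except possibly that of $G_0$. Arrange the sets in a tree: the parent of $G_q$ is the set whose new part contains the single edge of $G_q\cap B_{q-1}$.

Mark $G_0$, and mark every set whose new part contains a recent edge. Cutting each marked node from its parent splits the tree into \emph{branches}. The root of a branch is its only marked node. To \emph{record} a branch means to declare all edges in the new parts of its non-root nodes. These are exactly the edges that belong to some node of the branch but not to its root. None of them is recent. A branch with $h$ non-root nodes declares at least $(r-1)h$ edges.

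\paragraph{First half of a round.}
This half produces a pair $(g_i,t_i')$, which equals $(e_i,t_i)$ except in case~3. The \emph{type} of the round is the first of the following cases that applies.
\begin{enumerate}
\item The pair $(e_i,t_i)$ is not regular. Nothing is declared.

\item At least $\ell^6/2$ recent edges are low at $u_i$. Nothing is declared.

\item Apply Lemma~\ref{lem:probe} to $(e_i,t_i)$. Call $f\in B_j$ \emph{useful} if it is not low at $u_i$, or if $z_f(u_i)\le z_{e_i}(t_i)-L$. This case applies when a useful edge exists. Take the least $q$ such that $B_q$ contains a useful edge, and let $g_i$ be such an edge. There is an integer $t_i'\in[u_i-\tau,u_i]$ with
\begin{equation}\label{eq:descent}
z_{g_i}(t_i')\le z_{e_i}(t_i)-L .
\end{equation}
Indeed, if $g_i$ is low, take $t_i'=u_i$. Otherwise, take $x$ violating \eqref{eq:low} and put $t_i'=u_i-\lceil x\rceil$. Then $z_{g_i}(t_i')\le z_{g_i}(u_i)-3L+2$, and Lemma~\ref{lem:probe}(b) gives \eqref{eq:descent}.

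If $q=0$, record the one-node branch $G_0$. Otherwise, in the tree on $G_0,\dots,G_{q-1}$, record the branch containing the parent of $G_q$. The declared edges are low by minimality of $q$. In both situations, $g_i$ is within distance $1$ of an edge of the recorded branch.

\item No edge of $B_j$ is useful. Then $j=J$ by Lemma~\ref{lem:probe}(c), and all edges of $B_J$ are low at $u_i$. Since case~2 does not apply, there are at most $\ell^6/2+1$ branches. Together they have $\ell^8+1$ nodes, so one of them has at least $\ell^2$ non-root nodes. Record it.
\end{enumerate}

\paragraph{Second half of a round.}
We now pause. Put
\[
w_i=\gcd(i,W),\qquad s_i=(Mw_i)^2,\qquad t_{i+1}=t_i'-s_i .
\]
Let $e_{i+1}$ be an edge of $\Gamma(g_i,w_i)$ with minimum counter at time $t_{i+1}$. Writing $Y_i=Y(g_i,t_i',s_i,w_i)$, we have
\begin{equation}\label{eq:pause}
z_{e_{i+1}}(t_{i+1})=z_{g_i}(t_i')+Y_i+\delta s_i .
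\end{equation}
The exploration ends after the first round $\nu$ with $t_{\nu+1}<3\tau$. A round goes back by at least $M^2\geq\sigma$ and by at most $\sigma+2\tau\le3\tau$. Hence $t_{\nu+1}\ge0$ and $\nu\ge T/(3\tau)-1$.

The schedule of pauses has two properties. First, the $w_i$ are small on average:
\begin{equation}\label{eq:sumw}
\sum_{i\le\nu}w_i\le\sum_{q=0}^{\log_2W}2^q\lfloor\nu/2^q\rfloor\le\nu(1+\log_2W)\le\nu\ell/1000 .
\end{equation}
Second, any $2^q$ consecutive integers contain a multiple of $2^q$. Therefore
\begin{equation}\label{eq:spacing}
u_i-u_j\ge(M(j-i)/2)^2\quad\text{for }0<j-i\le W,\qquad\text{and}\qquad u_i-u_{i+W}\ge\tau .
\end{equation}

\subsection{Proof of Proposition~\ref{prop} for small $r$}

The \emph{transcript} of the exploration lists, for each round, its type, the recorded branch if there is one, and $g_i$, $t_i'$, $e_{i+1}$. It determines the times $t_i$ and $u_i$, the declarations, and the recent edges. Let $h_i$ be the number of non-root nodes recorded in round $i$, with $h_i=0$ for types 1 and 2. Put $\xi_i=1$ for a round of type 4, and $\xi_i=\ee^{-\ell^2}$ otherwise.

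\begin{lemma}\label{lem:transcript}
For every possible transcript $\Theta$ with $\nu$ rounds,
\[
\PP\big(z_e(T)\le0\text{ and the transcript is }\Theta\big)\le
\ee^{6\tau}\prod_{i=1}^{\nu}\xi_i\,\ee^{\ell w_i}\Big(\frac{64}{k\ell}\Big)^{h_i}.
\]
\end{lemma}
\begin{proof}
Once $\Theta$ is fixed, all edges and times appearing in it are deterministic. We use them to define events and random variables, and we do not condition on the transcript being $\Theta$. Let $\nu_q$ be the number of rounds of type $q$. Let $F$ be the number of declarations, that is, of pairs $(f,i)$ such that $f$ is declared in round $i$. We need four estimates.

\emph{Declared edges.} Let $\mathcal L$ be the event that $f$ is low at $u_i$ for every declaration $(f,i)$. Recent edges are never declared, so two declarations of the same edge are at least $W$ rounds apart. By \eqref{eq:spacing}, they concern disjoint time intervals. Lemma~\ref{lem:low} then gives $\PP(\mathcal L)\le(16\ell^2/W)^F$. Since $W^{3/\ell}\le2$ and $W\ge\ell^3/p$,
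\begin{equation}\label{eq:h1}
\PP(\mathcal L)^{1-3/\ell}\le(32p/\ell)^F .
\end{equation}

\emph{Rounds of type 1.} Let $\mathcal I$ be the event that $(e_i,t_i)$ is not regular for every round $i$ of type~1. The intervals $(t_i-\sigma,t_i]$ are disjoint, so \eqref{eq:irregular} gives
\begin{equation}\label{eq:h2}
\PP(\mathcal I)^{1/\ell}\le\ee^{-\ell^2\nu_1}.
\end{equation}

\emph{Rounds of type 2.} For a declaration $(f,i)$, let $X_{f,i}$ be the number of rounds $j$ with $i<j<i+W$ such that $f$ is low at $u_j$. Let $X$ be the sum of all the $X_{f,i}$. By \eqref{eq:spacing} and Lemma~\ref{lem:sparse}, $\EE\exp(4X_{f,i}/\ell^3)\le2$. If $i'\ge i+2W$, then $X_{f,i}$ and $X_{f,i'}$ depend on disjoint time intervals, again by \eqref{eq:spacing}. Number the declarations of each edge consecutively. The variables of all odd-numbered declarations are then independent, and so are those of all even-numbered ones. By the Cauchy--Schwarz inequality, $\EE\exp(2X/\ell^3)\le2^{F/2}$. In particular,
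\begin{equation}\label{eq:h3}
\big(\EE\exp(2X/\ell^3)\big)^{1/\ell}\le2^F .
\end{equation}

\emph{Pauses.} Let $Z=\sum_i(Y_i+\delta s_i)/M$. The intervals $(t_i'-s_i,t_i']$ are disjoint, and $Y_i$ is determined by the history up to time $t_i'$. We can thus apply Lemma~\ref{lem:pause} with $\beta=\ell/M$ to $Y_1,Y_2,\dots$ in turn. As $s_i\le\tau$ and $\delta s_i/M\le w_i/4$, we obtain
\begin{equation}\label{eq:h4}
\big(\EE\,\ee^{\ell Z}\big)^{1/\ell}\le\prod_i(2D\tau)^{w_i/\ell}\,\ee^{\ell w_i/2+w_i/4}\le\prod_i\ee^{\ell w_i}.
\end{equation}

Now suppose that the transcript is $\Theta$ and that $z_e(T)\le0$. Then $\mathcal L$ and $\mathcal I$ hold, and $X\ge\nu_2\ell^6/2$. Summing \eqref{eq:descent} and \eqref{eq:pause} over the rounds gives
\[
-6\tau\le z_{e_{\nu+1}}(t_{\nu+1})\le-L\nu_3+MZ,
\]
so that $Z\ge\ell^2\nu_3-6\tau$. The probability in the statement is therefore at most
\[
\ee^{6\tau-\ell^2(\nu_2+\nu_3)}\;\EE\Big[\mathbf 1_{\mathcal L}\cdot\mathbf 1_{\mathcal I}\cdot\ee^{2X/\ell^4}\cdot\ee^{Z}\Big].
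\]
Apply H\"older's inequality with exponents $(1-3/\ell)^{-1},\ell,\ell,\ell$, and use \eqref{eq:h1}--\eqref{eq:h4}. This gives the bound $\ee^{6\tau}(64p/\ell)^F\prod_i\xi_i\ee^{\ell w_i}$. The lemma follows because $F\ge(r-1)\sum_ih_i$, $p^{r-1}=1/k$ and $64/\ell<1$.
\end{proof}

It remains to sum over transcripts. Fix the entries of the first $i-1$ rounds, and count the possibilities for round $i$.
\begin{itemize}
\item The root of the recorded branch is $\{e_i\}$ or a group containing a recent edge. A round declares at most $2rJ$ edges, so there are at most $1+2rJWk\le2DJW$ possible roots.
\item Given the root, there are at most $(4D)^h$ branches with $h$ non-root nodes. Indeed, there are at most $4^h$ plane trees with $h+1$ nodes, and each non-root node is a group meeting its parent.
\item Given the type and the branch, there are at most $2r(J+1)D\le2JD^2$ choices for $g_i$, and at most $2\tau$ for $t_i'$. Together with the root, this makes at most $8D^3J^2W\tau\le(2D\tau)^3\le\ee^{\ell}$ choices.
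\item There are at most $D^{w_i}\le\ee^{\ell w_i}$ choices for $e_{i+1}$.
\end{itemize}
By \eqref{eq:large}, $4D\cdot64/(k\ell)=512\,r/\ell\le\ee^{-2}$. So the factor of round $i$ in Lemma~\ref{lem:transcript}, summed over all possibilities of the four types, is at most
\[
\ee^{\ell+2\ell w_i}\Big(2\ee^{-\ell^2}+\ee^{-\ell^2}\sum_{h\ge0}\ee^{-2h}+\sum_{h\ge\ell^2}\ee^{-2h}\Big)
\le5\exp\big(\ell+2\ell w_i-\ell^2\big).
\]
This bound does not depend on the earlier entries. By \eqref{eq:sumw}, its product over $i\le\nu$ is at most $\ee^{-\nu}$. Consequently,
\[
\PP(z_e(T)\le0)\le\ee^{6\tau}\sum_{\nu\ge T/(3\tau)-1}\ee^{-\nu}\le2\,\ee^{6\tau+1}\,\ee^{-T/(3\tau)}.
\]
The last bound is trivial for $T<3\tau$. This completes the proof of Proposition~\ref{prop}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:depoisson}

Choose $\eta\in(0,1/2)$, depending only on $k$ and $r$, with $(1+\delta)(1-2\eta)\ge(1+\eps)(1+\eta)$. Let $T=\lfloor(1-\eta)N\rfloor$. For large $N$, Proposition~\ref{prop} gives
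\begin{equation}\label{eq:final}
c_e(T)>(1+\eps)(1+\eta)N
\end{equation}
except with probability $\ee^{-\Omega(N)}$. Here and below, implied constants depend only on $k$ and $r$.

The first $Nm$ draws of the Poisson input form an $N$-uniform input. By Chernoff bounds, except with probability $\ee^{-\Omega(N)}$, at most $Nm$ draws occur by time $T$ and $o_e^{(N)}\le(1+\eta)N$. Then $c_e^{(N)}\ge c_e(T)$, and \eqref{eq:final} gives the first bound.

For the $N$-balanced model, give each edge $f$ of $H$ an infinite sequence of uniform times in $[0,T]$ and a Poisson variable $Q_f$ of mean $T$, all independent. Taking the first $N$ terms of each sequence and sorting them yields an $N$-balanced input. Taking the first $Q_f$ terms yields the Poisson input on $[0,T]$. The latter is a subsequence of the former unless some $Q_f$ exceeds $N$, which has probability at most $m\,\ee^{-\Omega(N)}$. Outside this event, $c_e^{(N)}\ge c_e(T)$ by monotonicity of \eqref{eq:update}, and \eqref{eq:final} gives the second bound.\qed

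\section{Non-peelable hypergraphs with small error}\label{sec:examples}

For completeness, we prove Theorem~\ref{thm:upper}. Put $d=r-1$. Let $K'_{n,r}$ be the dual of the complete $r$-uniform hypergraph on $n>r$ points. It has $n$ edges, and for each set of $r$ edges it has one vertex lying in exactly those edges. It is therefore $\binom{n-1}{d}$-uniform. The following argument is the one given in \cite[Section~6]{FK} for $r=2$; the extension to all $r$ is also stated there.

\begin{lemma}\label{lem:dual}
After any $t$ steps of a CU-process on $K'_{n,r}$, we have $\sum_ec_e-t\le dt/(n-d)$.
\end{lemma}
\begin{proof}
By induction on the steps, each vertex counter equals the largest counter of an incident edge \cite[Lemma~1]{FK}. Let $\mu$ be the minimum edge counter. It is also the minimum vertex counter, so at least $r$ edges attain it.

Suppose that a draw of $f$ increases $c_e$ for some $e\ne f$. Before the draw, fewer than $d$ edges outside $\{e,f\}$ have counter at most $c_e$. Otherwise, $d$ such edges and $e$ would define a vertex of $e$ with counter $c_e$ that the draw does not touch. Hence exactly $r$ edges attain $\mu$, and both $e$ and $f$ are among them. After the draw, fewer than $r$ edges can retain this value, so $\mu$ increases.

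Thus a step adds $1$ to $\sum_ec_e$, plus at most $d$ more if $\mu$ increases. We get $n\mu\le\sum_ec_e\le t+d\mu$. So $\mu\le t/(n-d)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the $N$-balanced model, $\mathrm{err}_N(H)=(\sum_ec_e-t)/t$ with $t=Nm$.

Suppose first that $k^{1/d}>6$. Let $n$ be the largest integer with $\binom{n-1}{d}\le k$. Then $(3n/d)^d\ge\binom nd>k$, so $n>dk^{1/d}/3>2d$. Make $K'_{n,r}$ into a $k$-uniform hypergraph by adding vertices that lie in all $n$ edges. Their counters always equal the maximum of the other counters, so they do not affect the process. Lemma~\ref{lem:dual} gives $\mathrm{err}_N(H)\le2d/n\le6k^{-1/d}$.

If $k^{1/d}\le6$, take any $r$-regular $k$-uniform hypergraph. For example, let the edges be the points of the grid $\{1,\dots,r\}^k$ and the vertices be its axis-parallel lines. Each step increments at most $k$ counters, so $\sum_ec_e\le\frac rk\sum_vc_v\le rt$. Hence $\mathrm{err}_N(H)\le d\le6dk^{-1/d}$.
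\end{proof}

\section{Concluding remarks}

Together with the result of \cite{FK} on peelable edges, Theorem~\ref{thm:lower} describes a gap. On a fixed $k$-uniform hypergraph under uniform input, the relative error of an edge either tends to $0$ in probability or is at least $1/(k\,\mathrm{polylog}\,k)$ with high probability. The dual of $K_{k+1}$ shows that the second value cannot be raised above $1/k$.

Corollary~\ref{cor} also limits what additional hash functions can achieve. Fix $r$, and suppose that every used counter is shared by at least $r$ keys. An asymptotic average error $\eta$ on uniform input then requires $k\ge\eta^{-(r-1)+o(1)}$ as $\eta\to0$, however the keys are assigned to counters. The examples of Section~\ref{sec:examples} attain this exponent.

We did not try to optimize the power of the logarithm, and our constants are far too small to be informative for values such as $k=3$. Whether the logarithmic factor can be removed, and in particular whether $\rho(k,2)=\Theta(1/k)$, is left open. Exact optimality of the dual of $K_{k+1}$ should not be expected: for random $2$-regular $3$-uniform hypergraphs, the simulations of \cite{FK} indicate an error of about $0.217$, which is less than $1/3$.

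\end{document}
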